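# Reliability Bounds for Discovery Science: The Two-Thirds Threshold under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## I Introduction

A reference data set is usually collected and processed before anyone knows which questions will be asked of it. Its designers therefore need a criterion that uses no labels and still says something about later inference. Repeated measurements supply a candidate: two measurements of one subject should lie closer together than measurements of two different subjects. The probability $D$ of this event is called reliability, or discriminability. One minus the mean normalized rank estimates it without any model of the noise.

Several results connect reliability to other measures of data quality. S. Wang et al. [1] proved that, under independent additive noise, the Bayes error of a two-class problem is bounded by a decreasing function of $D$. The published development of that work [2] also relies on moment assumptions. In a univariate Gaussian model, Z. Wang et al. [3] showed that $D$ is an increasing function of the intraclass correlation, and Chowdhury et al. [4] expressed the best balanced accuracy through a variance-ratio reliability. Each of these statements requires knowledge of the noise. The bound of [1] contains the shape of the noise covariance and two further constants of the noise law. It also needs $D>3/4$, and it never certifies a signal-to-noise ratio above one. To our knowledge, no bound was available that holds uniformly over the noise law.

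We prove such a bound and show that it is of the best possible order. For equally likely classes, noise of any law, and any dimension, the Bayes error satisfies

$$L\le \frac12-\frac{3D-2}{4000\,(1+\beta+\sqrt\tau)}.$$

Here $\beta$ and $\tau$ are the Frobenius norm and the trace of the summed within-class covariances of the *true values*, divided by the squared distance between the class means. The threshold $2/3$ is exact: below it, perfectly separated classes can be made arbitrarily hard to distinguish. The factor $1+\beta+\sqrt\tau$ is optimal up to a constant. For a unit effect among $d$ uncorrelated features of unit variance, the guaranteed gain over chance improves from order $d^{-1}$ to order $d^{-1/2}$. We also show that $L$ tends to the noiseless Bayes error as $D\to1$, uniformly over the noise. For well separated classes, we find that the worst-case error is of order $\beta+\sqrt{1-D}$.

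Section II states the upper bounds and the lemmas behind them. Section III gives data generation schemes that attain them. Section IV discusses the scope of the results, and Section V contains the proofs.

## II Theoretical Analysis

### II.A Problem Statement

A subject has a true value $X$ in a separable real Hilbert space $H$, such as $\mathbb R^d$, and a label $Y\in\{0,1\}$. We assume $E\|X\|^2<\infty$. A measurement is

$$O=X+Z,$$

where $Z$ is independent of $(X,Y)$. Nothing else is assumed about $Z$. In particular, it need not have a mean.

Let $X'$ be a copy of $X$ and let $Z_1,Z_2,Z_3$ be copies of $Z$, with $X,X',Z_1,Z_2,Z_3$ independent. Put $O_1=X+Z_1$, $O_2=X+Z_2$, $O_3=X'+Z_3$ and $W=X-X'$. The reliability is

$$D=P(\|O_1-O_2\|\le\|O_1-O_3\|).$$

Write $D^-$ for the same probability with a strict inequality. We prove the upper bounds on the error using $D$ and analyze the examples using $D^-$. The results therefore hold under every convention for ties.

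Let $\nu_y$, $\mu_y$ and $\Sigma_y$ be the law, mean and covariance of $X$ given $Y=y$, and let $\pi_y=P(Y=y)>0$. Assume $\mu_0\ne\mu_1$, and define

$$\Delta=\mu_1-\mu_0,\qquad \Sigma=\Sigma_0+\Sigma_1,\qquad \beta=\frac{\|\Sigma\|_F}{\|\Delta\|^2},\qquad \tau=\frac{\operatorname{tr}\Sigma}{\|\Delta\|^2}.$$

Always $\beta\le\tau$. Let $L$ and $L_X$ be the Bayes errors for predicting $Y$ from $O$ and from $X$. Let $\delta$ be the total variation distance between the two class-conditional laws of $O$. The best balanced accuracy is $(1+\delta)/2$, so $L=(1-\delta)/2$ when $\pi_0=\pi_1$.

To state the theorem of [1], take $H=\mathbb R^d$ and let $U=\|Z_1-Z_2\|-\|Z_1-Z_3\|$. Suppose that $a,b>0$ satisfy $EU^2\ge a^2\operatorname{tr}\operatorname{Var}Z$ and $(EU^2)^2/EU^4\ge b$. Let $\Gamma$ be $\operatorname{Var}Z$ rescaled to have the same trace as $\operatorname{Var}X$. Then

$$L\le\frac{2\pi_0\pi_1}{1+\pi_0\pi_1\Delta^T(\pi_0\Sigma_0+\pi_1\Sigma_1+\lambda_*^{-2}\Gamma)^{-1}\Delta},\qquad \lambda_*=\frac a{\sqrt2}\Big(1-\Big(\frac{2-2D^-}{b}\Big)^{1/3}\Big),\tag{1}$$

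provided $\lambda_*>0$. The first lemma records how far (1) can go.

**Lemma 1.** *We have $\lambda_*\le1$, and $\lambda_*>0$ requires $D^->3/4$. If the noise is parallel to $\Delta$, or is isotropic Gaussian, the bound in (1) is at least*

$$2\pi_0\pi_1\Big(1-\frac1{2+\tau}\Big).$$

The proof of (1) passes through the variance of the noise. That route cannot give a uniform bound, since rare outliers can make the variance infinite while hardly changing $D$. We work with $\delta$ directly.

### II.B Reliability and Concentration of the Noise

For $w,z_1,z_2,z_3\in H$, define

$$T_w(z_1,z_2,z_3)=\|z_1-z_3+w\|^2-\|z_1-z_2\|^2,$$

so that $D=P(T_W(Z_1,Z_2,Z_3)\ge0)$. Let $S_w$ be the set of triples for which $T_w$ is nonnegative at all three cyclic rotations, and put

$$\epsilon(w)=P\big((Z_1,Z_2,Z_3)\in S_w\big).$$

**Lemma 2.** *We have $3D-2\le E\,\epsilon(W)$. Moreover, fix $w,z_3,z_3'$ and put $v=z_3'-z_3$. There are closed intervals $J_1,J_2$ of length $3\|w\|^2$ such that*

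$$(z_1,z_2,z_3),\,(z_1,z_2,z_3')\in S_w\quad\Longrightarrow\quad \langle v,z_1\rangle\in J_1\ \text{ and }\ \langle v,z_2\rangle\in J_2.$$

The number $2/3$ arises from a cyclic sum, as in the voting paradox [5]. Duplicating one variable to turn a quadratic condition into a linear one is the decoupling idea used by Costello, Tao and Vu [6].

The next lemma says that noise which hides the label cannot concentrate in such intervals. Define

$$Q_v(h)=\sup_t P(t\le\langle v,Z\rangle\le t+h).$$

**Lemma 3.** *If $m=\langle v,\Delta\rangle>0$, then for every $h\ge0$,*

$$Q_v(h)\le4\delta\,\max\Big\{\frac hm,\ 1+\frac{2\langle v,\Sigma v\rangle}{m^2}\Big\}.$$

When the classes differ by a deterministic shift, inequalities of this type are known; see [7].

To combine Lemmas 2 and 3, we need many pairs of noise values whose difference points roughly along $\Delta$. The following chain provides them.

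**Lemma 4.** *There are random vectors $(C_j)_{j\ge0}$ and $(A_j,B_j)_{j\ge1}$ with these properties.*

1. *Every $C_j$ has the law of $Z$, and $P(C_{j-1}+A_j\ne C_j+B_j)=\delta$.*
2. *For $i<j$, the vectors $A_{i+1},\dots,A_j$ are i.i.d. with law $\nu_1$ and are jointly independent of $C_i$.*
3. *For $i<j$, the vectors $B_{i+1},\dots,B_j$ are i.i.d. with law $\nu_0$ and are jointly independent of $C_j$.*

Property 3 is an analogue of Burke's theorem on the output of a queue [8]. To control the drift of the chain we use a standard quantitative form of the Hsu–Robbins theorem [9]. We include its proof, by the stopping argument of Hoffmann-Jørgensen [10], to fix the constant.

**Lemma 5.** *If $\xi_1,\xi_2,\dots$ are i.i.d. centered vectors in a separable Hilbert space, then*

$$\sum_{n\ge1}P(\|\xi_1+\dots+\xi_n\|>n)\le27\,E\|\xi_1\|^2.$$

### II.C Reliability and Classification Error

Lemmas 2 to 5 yield the main result.

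**Theorem 1.** *For every law of the noise,*

$$\delta\ge\frac{3D-2}{2000\,(1+\beta+\sqrt\tau)}.$$

*Consequently,*

$$L\le2\pi_0\pi_1\Big(1-\frac{3D-2}{4000\,(1+\beta+\sqrt\tau)}\Big),$$

*and $4000$ can be replaced by $2000$ when $\pi_0=\pi_1$.*

The measurement process enters this bound only through $D$. Two processes applied to the same true values are thus judged by the same function of their reliabilities. In (1), by contrast, $a$, $b$ and $\Gamma$ change from one process to the next.

Theorem 1 also covers the range $2/3<D\le3/4$, where (1) never applies. Since $1+\beta+\sqrt\tau\le\frac32(1+\tau)$, its gain at fixed $D>2/3$ is never of smaller order than the limit in Lemma 1, and it can be much larger. If $\Sigma_0=\Sigma_1=I_d$ and $\|\Delta\|=1$, then $\beta=2\sqrt d$ and $\tau=2d$, which gives $d^{-1/2}$ in place of $d^{-1}$.

### II.D Reliability and Recovery of the True Value

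When $D$ is near one, a different inequality gives more. It limits the vectors by which the noise can be displaced without changing its law.

**Lemma 6.** *Let $(C,C')$ be any pair of random vectors that both have the law of $Z$. Let $V_1,V_2$ be independent copies of $C'-C$, independent of $W$. Then*

$$P\big(|\langle V_1,V_2\rangle|>2\|W\|^2\big)\le32(1-D).$$

We apply it to two couplings. For the second, let $\tilde X$ be a fresh draw from the conditional law of $X$ given $O$.

**Theorem 2.** *The following hold for every law of the noise.*

*(a) With $q=P(\|W\|^2\le\|\Delta\|^2/8)$,*

$$1-\delta\le40\beta+\sqrt{32(1-D)/q}.$$

*If $\tau\le1/32$, then $L\le\max(\pi_0,\pi_1)\,\big(40\beta+12\sqrt{1-D}\big)$.*

*(b) Suppose that $N$ Borel sets of diameter at most $t/2$ cover $X$ with probability at least $1-\eta\ge1/2$. Then*

$$P(\|\tilde X-X\|>t)\le2\eta+12\sqrt{N^3(1-D)}.$$

*Hence, for each law of $(X,Y)$, the supremum of $L-L_X$ over all noise laws with $D\ge1-r$ tends to zero as $r\to0$.*

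The reconstruction $\tilde X$ does not involve the label, so the same reconstruction serves every downstream task.

## III Worst-Case Data Generation Schemes

For $0\le D_0<1$ and $0<\beta_0\le\tau_0$, let $L^*$ be the supremum of $L$ over all models with

$$\pi_0=\pi_1,\qquad D\ge D_0,\qquad\beta\le\beta_0,\qquad\tau\le\tau_0.$$

Four schemes bound $L^*$ from below. All are finite-dimensional and have bounded noise.

Let $e_1,e_2,f_1,\dots,f_N$ be orthonormal. Let $Y$ be a fair bit, $G\sim N(0,\beta_0/4)$, $J$ uniform on $\{1,\dots,N\}$, $\xi$ uniform on $[0,\ell]$, and $\theta\sim\text{Bernoulli}(p)$, all independent. Variables that appear in $Z$ are redrawn for each measurement.

**Scheme 1:** The noise has many scales. Take $X=Ye_1+Ge_2$ and $Z=\xi e_1+z_J$. For a parameter $\kappa>1$, the vectors $z_1,\dots,z_N$ are orthogonal to $e_1$, have a common norm, and satisfy

$$\langle z_i,e_2\rangle=\kappa^{2i},\qquad\langle z_i,z_j\rangle=\kappa^{2\max(i,j)-1}\quad(i\ne j).$$

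**Scheme 2:** The label affects few subjects. Take $X=(Y\theta/p)e_1+Ge_2$ and $Z=0$, with $1/p=1+\beta_0/2$.

**Scheme 3:** Subjects are identified by features unrelated to the label. Take $X=Ye_1+\sqrt{\tau_0/2}\,f_J$ and $Z=\xi e_1$, with $\ell=\sqrt{\tau_0}$.

**Scheme 4:** The noise has constant length and is only occasionally harmful. Take $X=Ye_1+Ge_2$. Let $Z=\pm e_1/2$ with probability $p/2$ each and $Z=f_J/2$ otherwise, with $p=\frac12\sqrt{1-D_0}$.

**Theorem 3.** *(a) If $D_0<2/3$, then $L^*=1/2$. This remains true among models with $L_X=0$.*

*(b) If $D_0>2/3$, then*

$$\frac{3D_0-2}{4000\,(1+\beta_0+\sqrt{\tau_0})}\le\frac12-L^*\le\frac{3}{2\,(1+\beta_0+\sqrt{\tau_0})}.$$

*(c) If $\tau_0\le1/32$, then*

$$\tfrac1{16}\big(\beta_0+\sqrt{1-D_0}\big)\le L^*\le20\big(\beta_0+\sqrt{1-D_0}\big).$$

Two further examples show that independence and the Euclidean norm are needed in Theorem 1. Both use $X=Ye_1+Ge_2$.

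First, the noise $Z=Y(\theta/p-1)e_1$ has conditional mean zero given $(X,Y)$ and gives $\delta=p$. Two measurements of one subject coincide when both have $\theta=0$, so $D^-\ge1-2p$.

Second, measure distance in the norm $\max\{|x_1|,\ |x_2|+\max_{i\ge3}|x_i|\}$ and take $Z=\xi e_1+\ell f_J$ with $\ell\ge1$. The within-subject distance is at most $\ell$. The between-subject distance exceeds $\ell$ almost surely when the two values of $J$ differ. Thus $D^-\ge1-1/N$, while $\delta=1/\ell$.

## IV Conclusion

Under independent additive noise and Euclidean distance, reliability above $2/3$ guarantees a definite gain in balanced accuracy for every label that shifts the mean of the true value. No information about the noise is needed. Reliability below $2/3$ guarantees nothing. At each fixed reliability in $(2/3,1)$, the worst-case gain is of order $1/(1+\beta+\sqrt\tau)$.

These are worst-case statements, and the constants have not been optimized. When the noise law is known, (1) can be numerically smaller, especially if the noise avoids the directions that carry the label. Theorem 3 does not determine how fast the gain vanishes as $D$ decreases to $2/3$. Like (1), our bounds concern the Bayes classifier, and guarantees for a classifier trained on finitely many subjects remain to be found.

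## V Proof of Lemmas and Theorems

Multiplying $X$ and $Z$ by one positive constant changes none of $D,\delta,L,\beta,\tau,q$. We therefore take $\|\Delta\|=1$ in the proofs of Lemma 1, Theorem 1 and Theorem 2(a).

*Proof of Lemma 1.* Since $|U|\le\|Z_2-Z_3\|$, we have $a^2\le2$, and so $\lambda_*\le1$. Given $Z_1$, the variable $U$ is the difference of two i.i.d. variables. If these have variance $m_2$ and fourth central moment $m_4$, then

$$E(U^4\mid Z_1)=2m_4+6m_2^2\ge8m_2^2=2E(U^2\mid Z_1)^2.$$

Jensen's inequality gives $b\le1/2$. Hence $\lambda_*>0$ forces $2-2D^-<1/2$.

Put $t=\operatorname{tr}\operatorname{Var}X=\pi_0\operatorname{tr}\Sigma_0+\pi_1\operatorname{tr}\Sigma_1+\pi_0\pi_1$, so that $t\ge\pi_0\pi_1(1+\tau)$. For noise parallel to $\Delta$, we have $\Gamma=t\Delta\Delta^T$. For isotropic Gaussian noise, $\Gamma=tI/d$. In that case the Gaussian Poincaré inequality for the 1-Lipschitz function $\|Z_1-\cdot\|$ gives $a^2\le2/d$, so $\lambda_*^2\le1/d$.

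In both cases the matrix $F$ inverted in (1) satisfies $F\succeq t\Delta\Delta^T$. Evaluating both sides at $F^{-1}\Delta$ gives $\Delta^TF^{-1}\Delta\le1/t$. The denominator in (1) is therefore at most $1+1/(1+\tau)$. □

*Proof of Lemma 2.* Expanding the squares gives

$$T_w(z_1,z_2,z_3)+T_w(z_2,z_3,z_1)+T_w(z_3,z_1,z_2)=3\|w\|^2.\tag{2}$$

At $(W,Z_1,Z_2,Z_3)$, each of the three terms is nonnegative with probability $D$. Outside $S_W$, at most two are nonnegative. Hence $3D\le2+E\epsilon(W)$.

On $S_w$, (2) places each term in $[0,3\|w\|^2]$. Put $c=\|z_3'\|^2-\|z_3\|^2$. Then

$$\begin{aligned}T_w(z_1,z_2,z_3)-T_w(z_1,z_2,z_3')&=2\langle v,z_1+w\rangle-c,\\ T_w(z_2,z_3,z_1)-T_w(z_2,z_3',z_1)&=-2\langle v,z_2\rangle+c.\end{aligned}$$

If both triples belong to $S_w$, both differences lie in $[-3\|w\|^2,3\|w\|^2]$. This gives the two intervals. □

*Proof of Lemma 3.* Write $\sigma^2=\langle v,\Sigma v\rangle$. Since $Q_v$ is nondecreasing, it suffices to prove $Q:=Q_v(h)\le4\delta h/m$ for $h\ge m+2\sigma^2/m$.

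Let $\phi$ be the distribution function with density $h^{-2}(h-|x|)_+$, and set $\psi(t)=E\phi(t+\langle v,Z\rangle)$. Since $\phi'\ge1/(2h)$ on $[-h/2,h/2]$, we have $\sup\psi'\ge Q/(2h)$. Since $\phi''=h^{-2}(1_{(-h,0)}-1_{(0,h)})$ almost everywhere, $\psi'$ is Lipschitz with constant $Q/h^2$.

Let $U_y$ have the law of $\langle v,X-(\mu_0+\mu_1)/2\rangle$ given $Y=y$. Then

$$EU_1-EU_0=m,\qquad EU_0^2+EU_1^2=\sigma^2+m^2/2\le hm/2.$$

The quantity $E\psi(t+U_y)$ is the mean in class $y$ of a fixed $[0,1]$-valued function of $O$. By Taylor's theorem,

$$\delta\ge E\psi(t+U_1)-E\psi(t+U_0)\ge m\psi'(t)-\frac Q{2h^2}\cdot\frac{hm}2.$$

Taking the supremum over $t$ gives $\delta\ge mQ/(4h)$. □

*Proof of Lemma 4.* Take a maximal coupling of the two class-conditional laws of $O$. Split each of its two components into a true value and a noise vector, using their conditional law given the sum. This produces $(A,C,B,C')$ with

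$$(A,C)\sim\nu_1\otimes P_Z,\qquad(B,C')\sim\nu_0\otimes P_Z,\qquad P(A+C\ne B+C')=\delta.\tag{3}$$

Draw $C_0\sim P_Z$ and $A_1,A_2,\ldots\sim\nu_1$ independently. Recursively, and with fresh randomness, draw $(B_j,C_j)$ from the conditional law of $(B,C')$ given $(A,C)=(A_j,C_{j-1})$. Property 2 holds by construction.

Suppose that $B_1,\dots,B_{j-1},C_{j-1}$ are independent with laws $\nu_0,\dots,\nu_0,P_Z$, as is the case for $j=1$. Then $(A_j,C_{j-1})$ has law $\nu_1\otimes P_Z$ and is independent of $(B_1,\dots,B_{j-1})$. Hence $(A_j,C_{j-1},B_j,C_j)$ has the law of $(A,C,B,C')$ and is independent of $(B_1,\dots,B_{j-1})$. Since $B$ and $C'$ are independent, the induction continues. Properties 1 and 3 follow. □

*Proof of Lemma 5.* Write $S_n$ for the partial sums and $\sigma^2=E\|\xi_1\|^2$. Doob's inequality gives

$$p_n:=P\big(\max_{k\le n}\|S_k\|>n/3\big)\le\min(1,9\sigma^2/n).$$

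Suppose that $\|S_n\|>n$ and that the first $n$ steps have norm at most $n/3$. At the first $k$ with $\|S_k\|>n/3$, we have $\|S_k\|\le2n/3$, and so $\|S_n-S_k\|>n/3$. Conditioning on $k$ gives

$$P(\|S_n\|>n)\le nP(3\|\xi_1\|>n)+p_n^2.$$

Since $\sum_{1\le n<x}n\le x^2$, the first terms sum to at most $9\sigma^2$. The second terms sum to at most $\int_0^\infty\min(1,9\sigma^2/x)^2dx=18\sigma^2$. □

*Proof of Theorem 1.* Lemma 3 with $v=\Delta$ shows that $\delta>0$. Fix $w$ and let $K=\max(1,\beta,\|w\|)$. We claim that

$$\epsilon:=\epsilon(w)\le1400K\delta.\tag{4}$$

Take the chain of Lemma 4, independent of $(Z_1,Z_2)$. Let $M=\lceil4/\delta\rceil$, and for $1\le j\le M$ let $I_j$ be the indicator that $(Z_1,Z_2,C_j)\in S_w$. Then $EI_j=\epsilon$.

Divide $\{1,\dots,M\}$ into blocks by cutting between $j-1$ and $j$ whenever $C_{j-1}+A_j\ne C_j+B_j$. The number $R$ of blocks has mean $1+(M-1)\delta\le5$. Let $\Xi$ be the sum of $I_iI_j$ over ordered pairs $(i,j)$ in a common block, including $i=j$. Cauchy–Schwarz over the blocks gives $\sum_jI_j\le\sqrt{R\,\Xi}$. Taking expectations and applying Cauchy–Schwarz again,

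$$M^2\epsilon^2\le5\,E\Xi.\tag{5}$$

Define a Hilbert seminorm by

$$\|x\|_*^2=\langle\Delta,x\rangle^2+\langle x,\Sigma x\rangle/K.$$

Since $\langle\Delta,\Sigma\Delta\rangle\le\beta\le K$,

$$E\|A_1-\mu_1\|_*^2+E\|B_1-\mu_0\|_*^2=\langle\Delta,\Sigma\Delta\rangle+\beta^2/K\le2K.\tag{6}$$

For $i<j$, put

$$n=j-i,\qquad\bar A=\sum_{k=i+1}^j(A_k-\mu_1),\qquad\bar B=\sum_{k=i+1}^j(B_k-\mu_0).$$

Call the pair *regular* if $n>K$, $\|\bar A\|_*\le n/3$ and $\|\bar B\|_*\le n/3$.

We first treat irregular pairs. By Lemma 4, $I_i$ is independent of $\bar A$, and $I_j$ is independent of $\bar B$. Therefore

$$E\big(I_iI_j1\{\text{irregular}\}\big)\le\epsilon\Big(1\{n\le K\}+P(\|\bar A\|_*>n/3)+P(\|\bar B\|_*>n/3)\Big).$$

Lemma 5 applies to the seminorm $3\|\cdot\|_*$ through the linear map $x\mapsto3(\langle\Delta,x\rangle,\Sigma^{1/2}x/\sqrt K)$. Together with (6), it bounds the sum of the right side over $j>i$ by

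$$\epsilon\,(K+27\cdot9\cdot2K)=487K\epsilon.$$

Now consider a regular pair in a common block. For such a pair,

$$v:=C_j-C_i=n\Delta+\bar A-\bar B.$$

Hence $m=\langle v,\Delta\rangle\ge n/3$ and $\langle v,\Sigma v\rangle^{1/2}\le n\sqrt K+\frac23n\sqrt K$. It follows that

$$\frac{\langle v,\Sigma v\rangle}{m^2}\le25K,\qquad\frac{3\|w\|^2}m\le\frac{9K^2}n\le9K.$$

Lemma 3 gives $Q_v(3\|w\|^2)\le204K\delta$. Conditionally on the chain, $Z_1$ and $Z_2$ are still independent copies of $Z$. By Lemma 2, the conditional probability that $I_i=I_j=1$ is therefore at most $(204K\delta)^2$.

Adding the diagonal, the irregular pairs and the regular pairs, we obtain

$$E\Xi\le M\epsilon+974KM\epsilon+M^2(204K\delta)^2.$$

Insert this in (5), and use $K\ge1$ and $1/M\le\delta/4$. This gives

$$\epsilon^2\le1219\,K\delta\,\epsilon+208080\,(K\delta)^2.$$

The positive root of $x^2=1219x+208080$ is less than $1400$, which proves (4).

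Next, $E\|W\|^2=2\operatorname{tr}\operatorname{Var}X\le2\tau+1/2$. Thus

$$E\max(1,\beta,\|W\|)\le\beta+\sqrt{1+E\|W\|^2}\le\sqrt2\,(1+\beta+\sqrt\tau).$$

Since $1400\sqrt2<2000$, Lemma 2 and (4) give the bound on $\delta$.

Finally, $L\le\min(\pi_0,\pi_1)$ and $L\le\max(\pi_0,\pi_1)(1-\delta)$. Averaging these inequalities with weights $\max(\pi_0,\pi_1)$ and $\min(\pi_0,\pi_1)$ gives $L\le2\pi_0\pi_1(1-\delta/2)$. For equal priors, use $L=(1-\delta)/2$. □

*Proof of Lemma 6.* Write $g(x,x')=\|x-x'\|^2$ and $r=1-D$. If $g(Z_1,Z_2)-g(Z_1,Z_3)>\|W\|^2$, then $T_W+T_{-W}<0$ at $(Z_1,Z_2,Z_3)$, so one of the two terms is negative. As $W$ is symmetric, this event has probability at most $2r$. Exchanging $Z_2$ and $Z_3$ gives

$$P\big(|g(Z_1,Z_2)-g(Z_1,Z_3)|>\|W\|^2\big)\le4r.$$

Let $m(x)$ be the lower median of $g(x,Z)$, and put $\bar g(x,x')=g(x,x')-m(x)$. Given $(W,Z_1,Z_2)$, each of the events $\bar g(Z_1,Z_3)\le0$ and $\bar g(Z_1,Z_3)\ge0$ has probability at least $1/2$. This is the usual symmetrization argument, and it yields

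$$P\big(|\bar g(Z_1,Z_2)|>\|W\|^2\big)\le8r.\tag{7}$$

Let $(C_1,C_1')$ and $(C_2,C_2')$ be independent copies of $(C,C')$, with $V_i=C_i'-C_i$. The medians and squared norms cancel in the identity

$$2\langle V_1,V_2\rangle=\bar g(C_1,C_2')+\bar g(C_1',C_2)-\bar g(C_1,C_2)-\bar g(C_1',C_2').$$

The two arguments of each term are independent copies of $Z$. Apply (7) four times. □

*Proof of Theorem 2.* (a) Separability of $H$ implies $q>0$. Take two independent copies of (3), indexed by $i=1,2$. Put $V_i=C_i'-C_i$ and $R_i=(A_i-\mu_1)-(B_i-\mu_0)$. With probability $1-\delta$, we have $V_i=\Delta+R_i$.

The second-moment operator $\Omega$ of $R_i$ satisfies $0\preceq\Omega\preceq2\Sigma$. Therefore

$$E\langle\Delta,R_i\rangle^2\le2\beta,\qquad E\langle R_1,R_2\rangle^2=\operatorname{tr}\Omega^2\le4\beta^2.$$

By Chebyshev's inequality, the event that $V_i=\Delta+R_i$ and $\langle\Delta,R_i\rangle>-1/4$ has probability at least $1-\delta-32\beta$. If this event occurs for both $i$, and also $\langle R_1,R_2\rangle>-1/4$, then $\langle V_1,V_2\rangle>1/4$. Lemma 6 now gives

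$$q\,\big((1-\delta-32\beta)_+^2-64\beta^2\big)\le32(1-D),$$

which implies the first claim. Markov's inequality, applied to two subjects of the same class, gives

$$q\ge\sum_y\pi_y^2\,(1-16\operatorname{tr}\Sigma_y).$$

This is at least $1/4$ when $\tau\le1/32$, and the second claim follows.

(b) We may take the covering sets to be disjoint. The pairs $(\tilde X,O)$ and $(X,O)$ have the same law, so $O-\tilde X$ has the law of $Z$. Lemma 6 therefore applies to $V=X-\tilde X$.

Let $p$ be the probability that $\|V\|>t$ and that both $X$ and $\tilde X$ are covered. Take two independent copies of $(X,\tilde X)$. By Cauchy–Schwarz, with probability at least $p^2/N^2$ both have this property and fall in the same ordered pair of sets. In that case $\|V_1-V_2\|\le t$, and so

$$2\langle V_1,V_2\rangle=\|V_1\|^2+\|V_2\|^2-\|V_1-V_2\|^2>t^2.$$

In the same way, $P(\|W\|\le t/2)\ge(1-\eta)^2/N\ge1/(4N)$. Lemma 6 gives $p^2\le128N^3(1-D)$. The stated inequality follows because $P(\|V\|>t)\le2\eta+p$.

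For the last claim, fix $\eta\in(0,1/2]$. Bounded Lipschitz functions are dense in $L^1(P_X)$, so some Lipschitz $f:H\to[0,1]$ has $E|Y-f(X)|\le L_X+\eta$. Choose $t>0$ with $t\operatorname{Lip}(f)\le\eta$, and then choose a finite cover as above. These choices do not depend on the noise. Predicting $1$ with probability $f(\tilde X)$ is a randomized rule based on $O$. Hence

$$L\le E|Y-f(\tilde X)|\le L_X+4\eta+12\sqrt{N^3(1-D)}.$$

Let $D\to1$ and then $\eta\to0$, and note that $L\ge L_X$. □

*Proof of Theorem 3.* The upper bounds on $L^*$ are Theorem 1 and Theorem 2(a). In every scheme $\Delta=e_1$. Schemes 1, 2 and 4 have $\beta\le\tau\le\beta_0$. Scheme 3 has $\tau\le\tau_0$ and $\beta\le\tau_0/\sqrt N$, which is at most $\beta_0$ for large $N$.

In Scheme 1, the conditions on the $z_i$ prescribe the Gram matrix of their components in the span of $f_1,\dots,f_N$. This matrix is positive definite once the common norm is large enough, so the vectors exist. The first coordinate of $O$ is $Y+\xi$, and the others are independent of $(Y,\xi)$. Thus $L_X=0$, and $\delta=1/\ell$ for $\ell\ge1$.

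Condition on $Z_1,Z_2,Z_3$ having distinct indices $i,j,k$. Then

$$T_W(Z_1,Z_2,Z_3)=2\kappa^{2\max(i,j)-1}-2\kappa^{2\max(i,k)-1}+2(G-G')(\kappa^{2i}-\kappa^{2k})+\Theta,$$

where

$$\Theta=(\xi_1-\xi_3+Y-Y')^2-(\xi_1-\xi_2)^2+(G-G')^2$$

does not depend on $\kappa$. Let $\kappa\to\infty$. If $j$ is the largest index, the first term dominates, and $P(T_W>0)\to1$. If $i$ or $k$ is the largest, the third term dominates almost surely, and $P(T_W>0)\to1/2$. The three cases are equally likely, so

$$\liminf_{\kappa\to\infty}D^-\ge\tfrac23(1-3/N)$$

for every $\ell$. Choosing $N$ and $\ell$ large, and then $\kappa$ large, proves (a).

Scheme 2 has $D^-=1$ and $\delta=1/(1+\beta_0/2)$, so $L=\beta_0/(4+2\beta_0)$.

In Scheme 3, the within-subject distance is almost surely less than $\sqrt{\tau_0}$. The between-subject distance is at least $\sqrt{\tau_0}$ whenever the subjects have different $J$. Thus $D^-\ge1-1/N$, while $\delta\le1/\sqrt{\tau_0}$. Since

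$$1+\beta_0+\sqrt{\tau_0}\le3\max(1+\beta_0/2,\sqrt{\tau_0}),$$

one of Schemes 2 and 3 completes the proof of (b).

In Scheme 4, the first coordinate of $O$ equals $1/2$ with probability $p/2$. On that event $O$ carries no information about $Y$, and otherwise it determines $Y$. So $L=p/4=\frac18\sqrt{1-D_0}$.

Outside an event of probability at most $3p^2+3/N$, the vectors $Z_1,Z_2,Z_3$ are mutually orthogonal, so at most one of them is $\pm e_1/2$. They all have norm $1/2$. Hence $\|Z_1-Z_2\|=\|Z_1-Z_3\|$ and $2|\langle W,Z_1-Z_3\rangle|\le(Y-Y')^2$, which gives $T_W\ge(G-G')^2>0$ almost surely. Since $3p^2=\frac34(1-D_0)$, we have $D^-\ge D_0$ for large $N$.

When $\tau_0\le1/32$, Schemes 2 and 4 therefore give $L^*\ge\frac18\max(\beta_0,\sqrt{1-D_0})$. This completes the proof of (c). □
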